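# An Exact Method Faster than Enumeration for Zero-One Polynomial Programs of Fixed Degree with Polynomially Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider 0–1 programs in $n$ variables whose objective and $m$ constraints are polynomials of fixed degree $d$ with arbitrary integer coefficients. We give a deterministic algorithm that solves these programs, counts their feasible points and evaluates their Boolean Penalty. Up to a factor polynomial in the input length, it takes time $(2-\varepsilon)^n$ when $m\le cn$, where $\varepsilon>0$ depends on $c$ and $d$, and time $2^{n-n^{1-o(1)}}$ when $m$ is polynomial in $n$. Neither convexity nor sparsity is assumed. The algorithm uses exponential memory, and its interest is theoretical.

**Key words:** 0–1 nonlinear programming; Boolean Penalty; Exact exponential algorithms

## 1. Introduction

We study the exact solution of the constrained problem

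$$\text{(P):}\qquad f^*=\min\{f(x):\ F_j(x)\le 0,\ j=1,\dots,m,\quad x\in B^n=\{0,1\}^n\},$$

where $f,F_1,\dots,F_m$ are polynomials of degree at most $d$ with integer coefficients. Mauricio and Maculan [11], working with convex data, attach to a constrained 0–1 problem the Boolean Penalty

$$h(\theta)=\min_{x\in B^n}\max\{f(x)-\theta,F_1(x),\dots,F_m(x)\}.$$

They show that few evaluations of $h$ determine $f^*$, and they identify the cost of one evaluation as the main obstacle. We ask whether this min–max problem, and (P) with it, can be solved much faster than by inspecting all $2^n$ points.

Throughout, $d$ is fixed, logarithms are binary, and $O^*$ hides a factor polynomial in the input length. Time is measured on a random access machine.

**THEOREM 1.** *For every $d\ge1$ there is a constant $C$ such that a deterministic algorithm performs each of the following tasks in time*

$$O^*\big(2^{\,n-n/\Omega}\big),\qquad\text{where}\quad \log\Omega=C\,\big(\log\log(16+m/n)\big)^{2^d}:$$

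*(i) count the feasible points of (P);*

*(ii) find an optimal solution of (P), or report infeasibility;*

*(iii) compute $h(\theta)$ and a point attaining it, for a given integer $\theta$.*

*In particular, the time is $O^*((2-\varepsilon)^n)$ with $\varepsilon=\varepsilon(c,d)>0$ if $m\le cn$, and it is $O^*(2^{n-n^{1-o(1)}})$ if $m\le n^{O(1)}$.*

The classical exact methods are surveyed in [8]. For linear programs, worst-case bounds of this kind are due to Impagliazzo, Lovett, Paturi and Schneider [9] when $m=O(n)$, and to Williams [16] for instances of polynomial size.

In the nonlinear case, Williams [15] obtained time $(2-\varepsilon)^n$ for one quadratic with small coefficients. Bajpai et al. [4] saved a power of $n$ in the exponent for one polynomial inequality of any fixed degree. The recent Exact Triangle algorithm of Alman and Vassilevska Williams [2] carries the quadratic result over to large coefficients. The hyperclique algorithm of Alman, Li, Pant, Pratt and Williams [1] gives time $(2-\varepsilon)^n$ for Max-$d$-SAT and, more generally, for maximum satisfaction of Boolean predicates of degree $d$.

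Several inequalities can be packed into one equation by guessing their slacks, or the orders of magnitude of the slacks. This costs a factor exponential in $m$, which cancels the gain once $m$ is comparable to $n$. The recent subexponential algorithms for sparse instances (see [10]) have an exponent nearly linear in the number of terms, whereas (P) may have order $mn^d$ terms. For $d\ge2$ and $m\ge n$ dense constraints, we know of no earlier bound of either form stated in Theorem 1.

The rest of the paper proceeds as follows. Section 2 shows that the orders of magnitude of several polynomials take few joint values outside an exponentially small set. It also reduces counting to sums over small subcubes. Section 3 computes such sums for functions of low rank. Section 4 combines the two parts and proves Theorem 1. Section 5 contains final comments.

## 2. The structure of the constraints

### 2.1. DEFINITIONS

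Put $t=d+1$ and split the variables into groups $V_1,\dots,V_t$, each of size at least $\lfloor n/t\rfloor$. We write $\mu$ both for the uniform measure on $B^n$ and for the mean of a function. A *$k$-block* is a set of $2^k$ points that share their first $n-k$ coordinates.

**DEFINITION 2.1.** A function $B^n\to\mathbb Z$ is *$i$-free* if it does not depend on the variables in $V_i$. A function has *rank at most $D$* if it is a sum of $D$ products $g_1\cdots g_t$ in which each $g_i$ is $i$-free.

All such representations below are explicit lists. Each factor has a description of polynomial length and can be evaluated in polynomial time.

A monomial of degree at most $d$ misses some group. Hence each constraint $F$ can be written as $F^{(1)}+\dots+F^{(t)}$, where $F^{(i)}$ is $i$-free. Fix these decompositions and an integer $\beta\ge1$, polynomial in the input length, such that $|F^{(i)}|<2^\beta$ on $B^n$ for all constraints.

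Following the usual reduction of inequalities to equations (see [14]), define for integers $\sigma\ge0$

$$F^{[\sigma]}=\sum_{i=1}^t\big\lfloor F^{(i)}/2^\sigma\big\rfloor .$$

Then

$$0\le F^{[\sigma]}-2F^{[\sigma+1]}\le t,\qquad 0\le F/2^\sigma-F^{[\sigma]}<t. \tag{1}$$

**DEFINITION 2.2.** The *level* of $F$ at $x$ is the least $\sigma\ge0$ with $F^{[\sigma+1]}(x)\in[-t,0]$. The *label* of $F$ at $x$ is the triple $(\sigma,F^{[\sigma]}(x),F^{[\sigma+1]}(x))$. An integer triple $(\sigma,\alpha,\alpha')$ is *admissible* if

$$0\le\sigma<\beta,\qquad -t\le\alpha'\le0,\qquad 0\le\alpha-2\alpha'\le t,$$

and, when $\sigma>0$, also $\alpha\notin[-t,0]$.

Each level has at most $(t+1)^2$ admissible triples. The next lemma collects the properties of labels.

**LEMMA 1.** *Every label is admissible. An admissible triple $(\sigma,\alpha,\alpha')$ is the label at $x$ if and only if $F^{[\sigma]}(x)=\alpha$ and $F^{[\sigma+1]}(x)=\alpha'$. In that case:*

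*(i) $F(x)>0$ if and only if $\alpha>0$;*

*(ii) $|F(x)|\le2t\,2^\sigma$, and $|F(x)|\ge2^\sigma$ if $\sigma>0$.*

*Proof.* By (1), if $F^{[\sigma+1]}(x)$ lies outside $[-t,0]$, then so does $F^{[\sigma]}(x)$. Also $F^{[\beta]}(x)\in[-t,0]$. So the indices $\sigma$ with $F^{[\sigma]}(x)\in[-t,0]$ form a half-line containing $\beta$. This gives the first two assertions.

We have $-2t\le\alpha\le t$ and $\alpha\le F(x)/2^\sigma<\alpha+t$, which gives the upper bound in (ii). If $\sigma=0$, then $F(x)=\alpha$. If $\sigma>0$, then either $\alpha\ge1$ and $F(x)\ge2^\sigma$, or $\alpha\le-t-1$ and $F(x)<-2^\sigma$. ∎

### 2.2. FREQUENT LABELS

For $b$ constraints there are about $\beta^b$ conceivable vectors of levels. The following theorem shows that $2^{O(b+s)}$ label vectors cover all but a fraction $2^{-s}$ of the cube, whatever the coefficients are.

**THEOREM 2.** *There is an integer $c_1=c_1(d)$ with the following property. Let $Z(x)=(Z_1(x),\dots,Z_b(x))$ be the labels of $b\ge1$ polynomials of degree at most $d$. Then, for every $s\ge0$,*

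$$\mu\big\{x:\ \mu(Z=Z(x))<2^{-c_1(b+s)}\big\}\le2^{-s}.$$

We use two-function hypercontractivity [12, Chapters 9–10] in the following form. Suppose that, independently for each coordinate, $x$ and $x'$ receive the same uniform bit with probability $\varrho$, and independent uniform bits otherwise. Then for all $U,U'\subseteq B^n$,

$$\Pr[x\in U,\ x'\in U']\le\big(\mu(U)\mu(U')\big)^{1/(1+\varrho)}. \tag{2}$$

*Proof of Theorem 2.*

(i) Define the *profile* $\gamma(x)\in\mathbb Z_{\ge0}^b$ by

$$\gamma_j(x)=\Big\lfloor-\log\mu\big(Z_j=Z_j(x)\ \big|\ Z_i=Z_i(x)\text{ for all }i<j\big)\Big\rfloor .$$

Fix a vector $\gamma$ and let $\Gamma$ be the set of points with this profile. Write $\gamma(J)=\sum_{j\in J}\gamma_j$ and $|\gamma|=\sum_j\gamma_j$. We claim that, for every index set $J$ and every vector of labels $z=(z_j)_{j\in J}$,

$$\mu_z:=\mu\big(\Gamma\cap\{Z_J=z\}\big)\le2^{-\gamma(J)}. \tag{3}$$

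For $j\in J$, the event $\{\gamma_j(x)=\gamma_j,\ Z_j(x)=z_j\}$ is determined by $Z_1,\dots,Z_j$. By the definition of the profile, its conditional probability given $Z_1,\dots,Z_{j-1}$ is at most $2^{-\gamma_j}$. Multiplying these bounds proves (3).

(ii) Colour each coordinate independently and uniformly with one of $t$ colours, and take independent uniform points $x^0,x^1\in B^n$. For $\omega\in\{0,1\}^t$, let the *corner* $x^\omega$ agree with $x^{\omega_i}$ on the coordinates of colour $i$. For each colouring, $t$ applications of the Cauchy–Schwarz inequality give

$$\Pr[\text{all corners lie in }\Gamma]\ge\mu(\Gamma)^{2^t}. \tag{4}$$

Every monomial of degree at most $d$ misses a colour. Therefore each of our polynomials satisfies

$$\sum_\omega(-1)^{\omega_1+\dots+\omega_t}F(x^\omega)=0 .$$

Call two labels *close* if their levels differ by at most $2t$. Then $F$ has close labels at two corners with distinct indices. Indeed, let $\sigma$ be the largest level at a corner. The claim is trivial if $\sigma=0$. Otherwise, Lemma 1(ii) and the identity give another corner with $|F|\ge2^{\sigma-t}$. Its level is at least $\sigma-t-\log(2t)\ge\sigma-2t$.

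(iii) There are fewer than $4^t$ pairs of corners. So some pair has close labels for all $j$ in a set $J$ with $\gamma(J)\ge|\gamma|/4^t$.

Fix a pair and such a set $J$. The two corners have the joint law required in (2), with $\varrho\le1-1/t$. Each label is close to at most $c_0=(4t+1)(t+1)^2$ labels. Hence the probability that both corners lie in $\Gamma$ and have close labels on $J$ is at most

$$\sum_{z,z'\text{ close}}(\mu_z\mu_{z'})^{\frac t{2t-1}}\ \le\ c_0^{\,b}\sum_z\mu_z^{1+\frac1{2t-1}}\ \le\ c_0^{\,b}\,2^{-\gamma(J)/(2t)}.$$

The first step is the arithmetic–geometric mean inequality, and the second uses (3). Summing over the pairs and the sets $J$, and using (4), we obtain

$$\mu(\Gamma)^{2^t}\le4^t(2c_0)^b\,2^{-|\gamma|/(2t4^t)}.$$

Thus $\mu(\Gamma)\le c^b2^{-2\kappa|\gamma|}$, where $\kappa=1/(4t8^t)$ and $c$ depends only on $t$.

(iv) If $\mu(Z=Z(x))<2^{-R}$, then $|\gamma(x)|>R-b$. Summing over the profiles, these points have measure at most

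$$c^b\,2^{-\kappa(R-b)}\sum_\gamma2^{-\kappa|\gamma|}=\Big(\frac{c\,2^\kappa}{1-2^{-\kappa}}\Big)^b2^{-\kappa R}.$$

This is at most $2^{-s}$ when $R=c_1(b+s)$ and $c_1$ is large enough. ∎

### 2.3. AN EQUIVALENT SUMMATION PROBLEM

Let $y_j(x)=1$ if $F_j(x)>0$ and $y_j(x)=0$ otherwise, and put $y_J=\prod_{j\in J}y_j$. The next lemma lets us consider only $O(k)$ constraints at a time. The device is that of Chan and Williams [6].

**LEMMA 2.** *Let $k\ge1$, $b=10k$ and $b\le m\le2^k$. In time $O^*(2^{4k}(em/b)^b)$ one can compute integers $c_J$, for $|J|\le b$, with the following property. The number of feasible points in any $k$-block can be recovered in polynomial time from the sum over that block of*

$$Y=\sum_{|J|\le b}c_J\,y_J .$$

*Proof.* The construction of [3] gives an explicit multiset $\Xi\subseteq\{0,1\}^m$ of size $2^{4k+4}$ such that

$$\Theta(y)=\sum_{\xi\in\Xi}\prod_{j=1}^m(1-2\xi_jy_j)$$

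satisfies $|\Theta(y)|\le2^{-k-2}|\Xi|$ for every nonzero $y\in\{0,1\}^m$. Also $\Theta(0)=|\Xi|$. So the block sum of $\Theta(y(x))$, divided by $|\Xi|$, is within $1/4$ of the required count.

This block sum has absolute value at most $2^{5k+4}<2^b$, so its residue modulo $2^{b+1}$ determines it. The monomials of $\Theta$ of degree above $b$ have coefficients divisible by $2^{b+1}$. Let the $c_J$ be the remaining coefficients. ∎

## 3. Summing functions of low rank

The principle used in this section is due to Alman and Vassilevska Williams [2], who start from an identity of Schönhage [13]. Their Theorem 3 treats two factors and a fixed query exponent. A polynomial speedup for hypercliques, where more factors occur, is obtained in [1].

Our expansion is derived from the one in [2] and may overlap with [1]; we claim no priority for the principle. What Theorem 1 needs is a quasi-polynomial dependence on the ratio $K$ below, which may grow with $n$. We obtain it from vectors modulo a composite number, and we give the whole proof.

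### 3.1. DEFINITIONS

**DEFINITION 3.1.** A *system* with $t$ factors consists of:

- a *query variable* $x=(x_0,\dots,x_t)$ ranging over a finite set $X=X_0\times\dots\times X_t$;
- *summation variables* $w_S$ ranging over finite sets $W_S$, for $\emptyset\ne S\subseteq\{1,\dots,t\}$;
- integer functions $f_1,\dots,f_t$ of $(x,w)$, where $f_i$ depends neither on $x_i$ nor on any $w_S$ with $i\notin S$.

Its *value*, *weight* and *room* are, respectively,

$$G(x)=\sum_w\prod_{i=1}^tf_i(x,w),\qquad \sum_S|S|\log|W_S|,\qquad \min_{1\le i\le t}\log|X_i| .$$

Each factor is stored as a table that omits the variable $x_i$. In Theorem 3 and its proof, $O^*$ hides a polynomial in $\log|X|$ and in the bit length of the entries.

**THEOREM 3.** *There are constants $2=C_1\le C_2\le\cdots$ such that the following holds with*

$$\Lambda_t(K)=2^{C_t(\log K)^{2^{t-1}}}.$$

*Let $K\ge2$ be an integer and let $k\ge\Lambda_t(K)$ be real. A system with at most $t$ factors, weight at most $Kk$ and room at least $\Lambda_t(K)k$ can be preprocessed deterministically in time $O^*(|X|2^{-Kk})$. Afterwards, any value $G(x)$ can be computed in time $O^*(2^k)$.*

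The proof is given in Section 3.4.

### 3.2. AN EXCHANGE IDENTITY

For an integer $\lambda\ge2$, let $q$ be the least product of initial primes that exceeds $\lambda$, and let $Q=\lceil\log q\rceil$. By Chebyshev's estimates, $Q$ and the largest prime factor $p^*$ of $q$ are $O(\log\lambda)$. Below, $p$ denotes a prime factor of $q$; there are at most $Q$ of them.

The following is a simple case of the constructions in [5, 7].

**LEMMA 3.** *There are $M=2^{O(\log^2\lambda)}$ and vectors $u_\ell,v_\ell\in\mathbb Z_q^M$, for $\ell\in\{0,1\}^\lambda$, such that $u_\ell\cdot v_\ell=1$, while for $\ell'\ne\ell$ some $p$ divides $u_{\ell'}\cdot v_\ell$. Each vector is computable in time polynomial in $M$.*

*Proof.* For fixed $\ell$, the Hamming distance $\delta(\ell',\ell)$ is an affine function of $\ell'$. Let $u_{\ell'}$ list the multilinear monomials in $\ell'$ of degree below $p^*$. By the Chinese remainder theorem, choose $v_\ell$ so that

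$$u_{\ell'}\cdot v_\ell\equiv1-\delta(\ell',\ell)^{p-1}\pmod p\qquad\text{for all }p\text{ and }\ell'.$$

If $\ell'\ne\ell$, then $0<\delta(\ell',\ell)<q$, so some $p$ does not divide the distance. For this $p$ the right side vanishes. ∎

Fix a set $S$ of factor indices and an integer $a\ge1$, and let $A=(\mathbb Z_q^a)^S$. An element of $A$ has one *component* for each $i\in S$. This component splits into *$(i,p)$-parts*, which are copies of $\mathbb Z_p^a$.

On triples $(\ell,I,w)\in\{0,1\}^\lambda\times A^M\times A$, define

$$\pi(\ell,I,w)=\big(\ell,\ I+v_\ell\,(w-u_\ell\cdot I),\ u_\ell\cdot I\big).$$

Since $u_\ell\cdot v_\ell=1$, the map $\pi$ is an involution. Write $\pi(\ell,I,w)=(\ell,\tilde I,\tilde w)$. For a function $g$ of $(\ell,I,w)$, and possibly of other variables, put

$$(Tg)(\ell,I,w)=\sum_{\ell'}g\big(\pi(\ell',\tilde I,\tilde w)\big).$$

The term $\ell'=\ell$ equals $g(\ell,I,w)$. Let $T^pg$ be the sum of those terms $\ell'\ne\ell$ for which $p$ is the least prime factor of $q$ dividing $u_{\ell'}\cdot v_\ell$. Thus $T=\mathrm{Id}+\sum_pT^p$.

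**LEMMA 4.**

*(i) The function $(Tg)\circ\pi$ does not depend on $\ell$.*

*(ii) If $g$ does not depend on the $i$th components of the entries of $I$, then $T^pg$ does not depend on the $(i,p)$-part of $w$.*

*(iii) For any functions $g_i$, $i\in S$, with all indices ranging over $S$,*

$$\prod_ig_i=\prod_iTg_i-\sum_{i,p}\Big(\prod_{j<i}Tg_j\Big)\,(T^pg_i)\,\Big(\prod_{j>i}g_j\Big). \tag{5}$$

*Proof.* Part (i) is the definition of $T$, and part (iii) is a telescoping sum.

For (ii), add to $w$ an element $\eta$ of the $(i,p)$-part, so that $p\eta=0$. Then $\tilde w$ is unchanged and $\tilde I$ increases by $v_\ell\eta$. The second entry of $\pi(\ell',\tilde I,\tilde w)$ changes only in $i$th components, which $g$ ignores. The third entry changes by $(u_{\ell'}\cdot v_\ell)\eta$, which is zero for every $\ell'$ occurring in $T^p$. ∎

So each term of (5) makes progress of one of two kinds. In the first term, all the factors lose a common variable. In each other term, one factor loses part of a summation variable.

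### 3.3. THE EXPANSION ALGORITHM

Let $t\ge2$, suppose that $C_{t-1}$ is known, and put $\Lambda'=\Lambda_{t-1}(4K)\ge16K^2$. Take $\lambda=\lceil c\Lambda'^5\rceil$, with $q,Q,M$ as in Section 3.2, and set

$$\rho=2t^22^tQK,\qquad a=4\rho tQK,\qquad \tau=\Big\lfloor\frac{k}{4\rho taQ}\Big\rfloor .$$

We have $\rho aQ\Lambda'=O(\Lambda'^4\log^4\lambda)$. So a sufficiently large constant $c=c(t)$ ensures

$$\lambda\ge8\rho taQ\Lambda'. \tag{6}$$

Moreover $\log M=O(\log^2\Lambda')=O((\log K)^{2^{t-1}})$. We can therefore choose $C_t\ge C_{t-1}$ so that, for all $K\ge2$,

$$\Lambda_t(K)\ge2\rho K(MQ+\lambda). \tag{7}$$

**ALGORITHM 3.1** (input: a system with $t$ factors)

(1) *Stop test.* If the weight is at most $k/2$, stop. We call the system *small*.

(2) *Selection.* Choose $S$ with $|W_S|$ largest. If $S=\{i\}$, replace $f_i$ by its sum over $w_S$, replace $W_S$ by a single point, and go to (1).

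(3) *Encoding.* Put $N=\lceil\log|W_S|/\log|A|\rceil$.

- Embed $W_S$ in $A^N$ and write $w_S=(w_1,\dots,w_N)$. Extend the factors $f_i$, $i\in S$, by zero.
- Create *registers* $\ell_e\in\{0,1\}^\lambda$ and $I_e\in A^M$ for $e=1,\dots,N$. Take the $i$th components of all the $I_e$ out of $x_i$, and take the $\ell_e$ out of $x_{\min S}$.

(4) *Expansion.* Let $\pi_e,T_e,T_e^p$ act on $(\ell_e,I_e,w_e)$. Apply (5) to $\prod_{i\in S}f_i$ with $e=1$, then to each resulting term with $e=2$, and so on. Mark the first term of (5) with the letter $0$ and the others with the letters $(i,p)$. Stop expanding a term when its word has $\tau$ zeros or has length $N$. Each final word yields a term $\pm\prod_{i\in S}g_i$.

(5) *Words with fewer than $\tau$ zeros.* Form the system with factors $g_i$ for $i\in S$ and $f_i$ for $i\notin S$. Move the registers into $x_0$. For each letter $(i,p)$, at position $e$ say, move the $(i,p)$-part of $w_e$ into $w_{S\setminus\{i\}}$. Apply the algorithm to this system.

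(6) *Words with $\tau$ zeros.* Let $U$ be the set of positions of the zeros, let $\pi_U$ be the composition of the $\pi_e$ with $e\in U$, and put $w_U=(w_e)_{e\in U}$. Form the *merged* system with query variable $(x,w_U)$ and factors

$$g^*=\sum_{(w_e)_{e\notin U}}\ \prod_{i\in S}g_i\circ\pi_U\qquad\text{and}\qquad f_i\circ\pi_U\quad(i\notin S).$$

The variable omitted by $g^*$ is $(\ell_e)_{e\in U}$. Regroup the remaining summation variables accordingly, and stop on this branch.

**REMARK 3.1.** To take registers with range $R_i$ out of $x_i$, we embed $X_i$ in $R_i\times X_i'$, where $|X_i'|=\lceil|X_i|/|R_i|\rceil$. The factor $f_i$ remains independent of both parts, and the other factors are extended by zero. The set $X_i'$ then replaces $X_i$. If $|R_i|\le|X_i|$, the query space at most doubles. All embeddings use mixed-radix notation, so they take polynomial time. They preserve the value at every original query.

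### 3.4. COMPLEXITY ANALYSIS

*Proof of Theorem 3.* We use induction on $t$. For $t=1$, the table has at most $|X|2^{Kk-K^2k}\le|X|2^{-Kk}$ entries, and we sum over $w$ in advance.

Let $t\ge2$. We may assume that there are exactly $t$ factors, and we run Algorithm 3.1. By (6) and (7),

$$k\ge t\lambda\ge8\rho t^2aQ\Lambda',\qquad \tau\lambda\ge\Lambda'k,\qquad |A|^\tau\le2^{k/(4\rho)}. \tag{8}$$

(i) *Correctness.* Operators with different indices $e$ act on disjoint variables. So they commute, and each preserves independence of any variable on which it does not act.

Suppose that position $e$ carries the letter $(i,p)$. We may regard $T_e^p$ as applied directly to $f_i$, which ignores the $i$th components of $I_e$. By Lemma 4(ii), $g_i$ ignores the $(i,p)$-part of $w_e$. Hence Step 5 produces a system. Up to the sign, its value is the contribution of its word to $G$.

In Step 6, every $g_i$ lies in the image of $T_e$ for each $e\in U$. By Lemma 4(i), $g^*$ ignores $(\ell_e)_{e\in U}$. For $i\notin S$, the factor $f_i\circ\pi_U$ still ignores $x_i$ and the $w_e$ with $e\notin U$. So Step 6 also produces a system. If its value is $G'$, the contribution of the word to $G(x)$ is

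$$\pm\sum_{w_U}G'\big(\pi_U(x,w_U)\big). \tag{9}$$

(ii) *Depth.* Put $\Delta=Kk/\rho=k/(2t^22^tQ)$. If the weight exceeds $k/2$, the set chosen in Step 2 has $\log|W_S|\ge k/(t2^t)$. When $|S|=1$, the weight therefore falls by at least $\Delta$.

When $|S|\ge2$, we have $\log|A|\le taQ$, so $aN\ge2\Delta$. By (8), Step 3 raises the weight by at most $t^2aQ\le\Delta/4$. Step 5 lowers it by at least $a(N-\tau)$, and $a\tau\le\Delta/4$. Again the weight falls by at least $\Delta$. Thus every branch has at most $\rho$ rounds.

(iii) *Branching and room.* We have $N\le Kk/a$. So one round produces at most

$$(1+tQ)^N\le2^{tQKk/a}=2^{k/(4\rho)}$$

words, and the recursion has at most $2^{k/4}$ leaves.

One round takes at most $N(MaQ+\lambda)\le Kk(MQ+\lambda)$ bits out of each $x_i$. By (7), the room always remains at least $\lambda k\ge\Lambda'k$. By (8), each merged system also has room at least $\Lambda'k$. It has fewer than $t$ factors and weight at most $Kk$. Its query space has size at most $|X|2^{t\rho}|A|^\tau\le|X|2^{k/2}$. So the induction hypothesis applies to it with $(4K,k/2)$ in place of $(K,k)$.

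(iv) *Preprocessing.* At every stage there are at most $|X|2^{Kk+k/2}$ pairs $(x,w)$, and every table omits a variable of at least $\Lambda'k\ge3Kk$ bits.

Applying $T_e$ or $T_e^p$ takes at most $2^\lambda\le2^k$ additions per entry. The sums in Steps 2 and 6 take one term for each pair $(x,w)$ with the omitted variable fixed. There are $O^*(2^{k/4})$ tables, and all entries have polynomial length. The tables therefore cost

$$O^*\big(|X|\,2^{Kk+2k-3Kk}\big)\le O^*\big(|X|2^{-Kk}\big).$$

Preprocessing the merged systems costs $O^*(2^{k/4}\cdot|X|2^{k/2}\cdot2^{-2Kk})$, which is within the same bound.

(v) *Queries.* By (8) and (9), one query leads to at most $2^{k/4}|A|^\tau\le2^{k/2}$ queries at the leaves. A small system is summed directly, and a merged system is queried by induction. Each such query costs $O^*(2^{k/2})$. ∎

We use Theorem 3 through the following consequence. Put $t=d+1$ again and define

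$$L(K)=4t\,\Lambda_t(4tK),\qquad\text{so that}\quad \log L(K)=O\big((\log K)^{2^d}\big).$$

**COROLLARY 1.** *Let $K\ge2$ and $k$ be integers with $L(K)\le k\le n/L(K)$. Given a function represented with rank at most $2^{Kk}$, its sums over all $k$-blocks can be computed in time $O^*(2^{n-k/2})$.*

*Proof.* The query variable consists of the first $n-k$ coordinates, and $x_i$ consists of those among them that lie in $V_i$. Put the last $k$ coordinates and the index of the product into $w_{\{1,\dots,t\}}$.

The weight is at most $t(K+1)k\le4tK\cdot k/2$. The room is at least $\lfloor n/t\rfloor-k\ge\Lambda_t(4tK)k$, so the initial tables cost $O^*(2^{n-k})$. Apply Theorem 3 with $(4tK,k/2)$ and make all $2^{n-k}$ queries. ∎

## 4. Algorithms for the constrained problem

### 4.1. ALGORITHMS

The first algorithm replaces a product $y_J$ by a function $P_J$ of low rank. It also builds a function $E_J$ of low rank that flags every point where the replacement may be wrong.

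A *node* is a sequence $\nu$ of admissible labels for the first $j$ constraints of $J$, where $0\le j\le|J|$ is the *depth* of $\nu$. Its *cell* is the set of points that have these labels.

By Lemma 1, the cell is given by $2j$ equations of the form $F^{[\sigma]}-\alpha=0$, whose left sides have absolute value at most $3t2^\beta$. Combine the left sides with successive powers of $8t2^\beta$ into one function $\psi_\nu$. The cell is then the zero set of $\psi_\nu$, and

$$|\psi_\nu|<2^{\beta'},\qquad \beta'=2|J|(\beta+t+3).$$

Moreover, $\psi_\nu$ is a sum of $t$ functions, the $i$th of which is $i$-free. For any prime $p$, enumerating the residues of these summands shows that the indicator of $p\mid\psi_\nu$ has rank at most $p^{t-1}$. As in [2], we select the prime by counting.

**ALGORITHM 4.1** (input: $J$ and an integer $s$ with $1\le|J|\le s$ and $\beta\le2^s$)

(0) Set $R=c_1(|J|+s+1)$, $\ N_0=1+|J|\,2^{R+1}(t+1)^2\beta$ and $N_1=\beta'N_02^{s+2}$. Start at the empty node.

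(1) At a node $\nu$, compute by Corollary 1 the mean of the indicator of $p\mid\psi_\nu$, for each of the first $N_1$ primes $p$. Let $\chi_\nu$ be an indicator of least mean.

(2) If $\nu$ has depth $|J|$, it is a *complete leaf*. Otherwise, if $\mu(\chi_\nu)<2^{-R}$, it is a *light leaf*. Otherwise, apply Steps 1–2 to every extension of $\nu$ by one admissible label.

(3) Let $P_J$ be the sum of $\chi_\nu$ over the complete leaves all of whose labels have $\alpha>0$. Put

$$E_J=\Big(\sum_{\text{all leaves}}\chi_\nu-1\Big)+\sum_{\text{light leaves}}\chi_\nu .$$

For $J=\emptyset$ we take $P_J=1$ and $E_J=0$.

The second algorithm counts the feasible points. It uses a large constant $C_0=C_0(d)$.

**ALGORITHM 4.2**

(0) Set $g=\log\log(16+m/n)$, $\ H=2^{C_0g^{2^d}}$ and $k=\lfloor n/H\rfloor$. If $m<n$, add trivial constraints so that $m=n$. If $n<2H^2$ or $\max(m,\beta)>2^k$, enumerate $B^n$ and stop.

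(1) Set $b=10k$ and $s=\lceil b\log(em/b)\rceil+2k$. Compute the coefficients $c_J$ of Lemma 2.

(2) For every $J$ with $|J|\le b$, obtain $P_J$ and $E_J$ from Algorithm 4.1. Put $P=\sum_Jc_JP_J$ and $E=\sum_JE_J$.

(3) Compute the sums of $P$ and of $E$ over all $k$-blocks by Corollary 1.

(4) In each block where $E$ sums to zero, recover the number of feasible points from the sum of $P$ by Lemma 2. Enumerate every other block. Return the total.

### 4.2. COMPLEXITY ANALYSIS

We first bound the error and the cost of Algorithm 4.1.

**LEMMA 5.** *There is a constant $c_2=c_2(d)$ such that, if also $s\le n/c_2$, Algorithm 4.1 takes time $O^*(2^{n-2s})$ and returns functions of rank at most $2^{c_2s}$. They satisfy*

$$E_J\ge0,\qquad \mu(E_J)\le2^{-s},\qquad P_J(x)=y_J(x)\ \text{ whenever }E_J(x)=0 .$$

*Proof.*

(i) The function $\chi_\nu$ equals $1$ on the cell of $\nu$. A nonzero value of $\psi_\nu$ has fewer than $\beta'$ prime factors. Averaging over the primes, $\mu(\chi_\nu)$ exceeds the measure of the cell by at most

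$$\beta'/N_1=2^{-s-2}/N_0\le2^{-R-1}. \tag{10}$$

So every node that is extended has a cell of measure at least $2^{-R-1}$. Cells of equal depth are disjoint, and a node has at most $(t+1)^2\beta$ extensions. Hence at most $N_0$ nodes are visited.

(ii) The cells of the leaves partition $B^n$, so both summands of $E_J$ are nonnegative. If $E_J(x)=0$, then the only leaf with $\chi_\nu(x)=1$ is the one whose cell contains $x$, and this leaf is complete. Lemma 1(i) gives $P_J(x)=y_J(x)$.

(iii) Let $Z$ be the label vector of the constraints in $J$. A point $x$ in the cell of a light leaf satisfies $\mu(Z=Z(x))<2^{-R}$. By Theorem 2, these cells have total measure at most $2^{-s-1}$. With (10), we get

$$\mu(E_J)\le2\cdot2^{-s-2}+2^{-s-1}=2^{-s}.$$

(iv) The numbers $N_0$ and $N_1$, and all primes used, are $2^{O(s)}$. So there is an integer constant $c\ge L(2)$ such that $2^{cs}$ bounds all the ranks and the number of means computed.

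Compute each mean by Corollary 1, with $K=2$ and $k=2(c+2)s$. This is permitted when $s\le n/c_2$, where $c_2=2(c+2)L(2)$. The total time is $O^*(2^{cs}\,2^{n-(c+2)s})=O^*(2^{n-2s})$. ∎

We can now prove the main result.

*Proof of Theorem 1.*

(i) We show that Algorithm 4.2 is correct and takes time $O^*(2^{n-n/H^3})$.

Suppose that it stops in Step 0. Then either $n/H^3\le1$, or $2^k$ is bounded by a polynomial in the input length. In both cases enumeration meets the bound.

Otherwise $k\ge n/(2H)\ge H$. For large $C_0$ we also have $b\le n\le m$, so Lemma 2 applies. Put $K=\lceil(c_2+1)s/k\rceil$. With implied constants depending only on $d$,

$$K=O(\log(m/k))=O\big(2^g+C_0g^{2^d}\big),$$

and hence

$$\log L(K)=O\big((g+\log C_0)^{2^d}\big).$$

Since $g\ge2$, a sufficiently large $C_0$ gives $L(K)\le H$ for all inputs. Consequently

$$L(K)\le k\le n/L(K),\qquad c_2s\le Kk\le n .$$

There are at most $(em/b)^b\le2^{s-2k}$ sets $J$. By Lemmas 2 and 5, Steps 1 and 2 take time $O^*(2^{n-s})$, and $P$ and $E$ have rank at most $2^{Kk}$. By Corollary 1, Step 3 takes time $O^*(2^{n-k/2})$.

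If $E$ sums to zero on a block, then every $E_J$ vanishes there, so $P=Y$ on that block. Thus Step 4 is correct. The function $E$ takes nonnegative integer values, and $\mu(E)\le2^{-2k}$. So at most $2^{n-2k}$ blocks are enumerated, at a total cost of $O^*(2^{n-k})$. Finally, $k/2\ge n/H^3$.

(ii) Add the constraint $f(x)-z\le0$ and bisect on the integer $z$, using part (i) to test feasibility. This finds $f^*$, or detects infeasibility, with polynomially many tests. Then fix the variables one at a time, by adding $x_i\le0$ or $1-x_i\le0$.

(iii) For an integer $z$, we have $h(\theta)\le z$ exactly when the constraints $f-\theta-z\le0$ and $F_j-z\le0$, $j=1,\dots,m$, have a common solution. Bisect on $z$ and fix the variables as in (ii).

Each test in (ii) and (iii) has at most $m+n+1$ constraints. This raises $g$ by at most $1$, which is absorbed by the choice of $C$. ∎

## 5. Conclusion

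For every fixed degree, 0–1 polynomial programs with linearly many dense constraints can be solved exponentially faster than by enumeration. With polynomially many constraints, the gain is still a factor $2^{n^{1-o(1)}}$. The same bounds hold for counting feasible points and for evaluating the Boolean Penalty.

Two results make this possible. Theorem 2 keeps the size of the coefficients out of the exponent. Theorem 3 tolerates a rank much larger than the block size, and this is what accommodates many constraints.

The constants are very large and the memory is exponential, so we make no claim of practical efficiency. We do not know whether $\Omega$ in Theorem 1 can be reduced to a power of $\log(2+m/n)$ for every degree, or whether time $(2-\varepsilon)^n$ is attainable with polynomially many constraints.
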